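# A Sharp Threshold for Asymptotically Optimal Estimation of Loss Probabilities with Bounded Gamma

Claude

*Autonomous unpublished manuscript*

Glasserman, Heidelberger and Shahabuddin (2000) proved that exponential twisting is asymptotically optimal for estimating a loss probability $p$ when the loss is exactly quadratic in normal risk factors and has a positive eigenvalue. This paper replaces that hypothesis by bounds on second derivatives. Let the loss have standard deviation $\sigma$ and Hessian eigenvalues in $[-\Gamma_-,\Gamma_+]$, and put $r_*=\sigma/(\Gamma_++\Gamma_-)$. We show that twisting by the loss itself is asymptotically optimal, uniformly in the dimension, if $\sqrt{2\log(1/p)}\le r_*-4$. The same holds at every loss level if the curvature is identically $\Gamma_+$ in one direction, as it is for such a quadratic. In both cases, given bounds on the problem's parameters, an unbiased estimator reaches fixed relative error with a number of revaluations polynomial in $\log(1/p)$, in $\Gamma_-/\Gamma_+$, and in the ratio of the root-mean-square gradient to $\sigma$. If both conditions are relaxed by a fixed proportion, every method needs a power of $1/p$ revaluations in the worst case over losses and dimensions. We determine that power up to an absolute constant factor.

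(*Value-at-Risk*; *Importance Sampling*; *Rare Event*; *Bounded Relative Error*; *Query Complexity*)

## 1. Introduction

Computing value-at-risk by simulation requires estimates of small probabilities $p=P\{L>x\}$, where the loss $L$ is a function of $m$ normal risk factors and each evaluation of $L$ is a revaluation of the portfolio. An unbiased estimator is *asymptotically optimal* if its second moment is $p^{2-o(1)}$ as $p\to0$. It has *bounded relative error* if its second moment is $O(p^2)$.

Theorem 2 of Glasserman et al. (2000) establishes asymptotic optimality of exponential twisting when $m$ is fixed, $L$ equals its quadratic (delta-gamma) approximation, and the largest eigenvalue is positive. The distribution of a quadratic can be found by transform inversion, however, so simulation is needed mainly when this hypothesis fails.

Later work has gone in several directions. Glasserman et al. (2002) treat heavy-tailed risk factors, and Ben Issaid et al. (2019) obtain bounded relative error for left tails of positive quadratic forms. For nonquadratic losses, Deo and Murthy (2021) prove asymptotic optimality of a black-box method, assuming fixed dimension and asymptotic homogeneity. The closest results we know are those of Li et al. (2026) and Wang et al. (2026). They obtain bounded or vanishing relative error on an event of high probability, when the loss region has a unique most likely point and a boundary with three or more derivatives there. The first paper fixes the dimension, and the bounds in the second grow polynomially with it. Guo et al. (2025) and Le Fay et al. (2026) bound the cost of annealing methods for normalizing constants of smooth densities.

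We assume instead that the second derivatives of $L$ are bounded. No most likely point has to be unique or located, no derivatives are evaluated, and our bounds apply to the full second moment. The dimension does not appear in them. Under this assumption we find how far into the tail efficient estimation remains possible. The boundary is at

$$\log(1/p)\sim\frac{\sigma^2}{2(\Gamma_++\Gamma_-)^2}.$$

The main step is a bound on the hazard rate of a smoothed loss in terms of its standard deviation and curvature.

In §2 we extend the optimality theorem to nonquadratic losses. The twisted distribution is then no longer normal, so §3 gives an implementable estimator and bounds its cost. In §4 we show that no method can move the boundary. We summarize in §5, and the Appendix contains the proofs.

## 2. Importance Sampling for Nonquadratic Losses

### 2.1. The Model

Let $L=L(Z)$ with $Z\sim N(0,I_m)$. Any covariance matrix is absorbed into the function $L$. We use constants $\Gamma_+>0$, $\Gamma_-\ge0$, $\sigma>0$, $g\ge1$, $r\ge2$ and $\varepsilon\in[0,1]$ satisfying the following conditions.

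**(C1)** $L(z)+\Gamma_-|z|^2/2$ is convex and $L(z)-\Gamma_+|z|^2/2$ is concave.

**(C2)** $\operatorname{Var}L\ge\sigma^2$ and $E|\nabla L|^2\le g^2\sigma^2$.

**(C3)** $p=P\{L>x\}\ge e^{-r^2/2}$.

**(C4)** Either $\varepsilon=1$, or there is a unit vector $u$ such that $t\mapsto L(z+tu)-(1-\varepsilon)\Gamma_+t^2/2$ is convex for every $z$.

Only (C1) is a structural restriction. It says that $\nabla L$ is Lipschitz, with Hessian eigenvalues in $[-\Gamma_-,\Gamma_+]$ almost everywhere. If $L$ is also nonconstant and $p>0$, the other conditions hold for some constants. Write

$$\Gamma=\Gamma_++\Gamma_-,\qquad \omega=\frac{\Gamma}{\Gamma_+},\qquad r_*=\frac{\sigma}{\Gamma},\qquad \kappa=1-\frac{r+3}{r_*},\qquad k=\frac{r^2}{2}.$$

A quadratic $a_0+\sum_i(b_iZ_i+\lambda_iZ_i^2)$ with largest eigenvalue $\lambda_1>0$ satisfies the conditions with $\Gamma_+=2\lambda_1$, $\sigma^2=\operatorname{Var}L$, $g=\sqrt2$ and $\varepsilon=0$.

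### 2.2. Capped Twisting

For $0<\theta\le1/\Gamma_+$, define

$$S_\theta(y)=E\,e^{-\theta(y-L)_+}=P\{L+\mathcal E/\theta>y\},$$

where $\mathcal E$ is an independent standard exponential. This is the normalizing constant of an exponential twist that stops increasing once the loss reaches $y$. Sinha et al. (2020) use the same weights in a bridge sampler. Let $h_\theta$ be the right derivative of $-\log S_\theta$. We drop the subscript when $\theta=1/\Gamma_+$.

**Lemma 1.** *Under (C1) and (C2), $S_\theta$ is log-concave and*

$$P\{L>y\}=\bigl(1-h_\theta(y)/\theta\bigr)S_\theta(y).\tag{1}$$

*If $1\le v<r_*-3$ and $S_\theta(y)\ge e^{-v^2/2}$, then*

$$h_\theta(y)\le\frac{v+3}{\sigma-\Gamma_-(v+3)}\le\frac{v+3}{\Gamma_+r_*}.\tag{2}$$

### 2.3. Asymptotic Optimality

Let $\psi(\theta)=\log Ee^{\theta L}$. Sampling from $e^{\theta L-\psi(\theta)}dP$ gives an unbiased estimator with second moment

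$$m_2(x,\theta)=E[e^{\psi(\theta)-\theta L}I(L>x)].$$

Let $\theta_x$ minimize $\psi(\theta)-\theta x$ over $[0,1/\Gamma_+]$, and put $\rho=S(x)/p\ge1$.

**Theorem 1.** *Under (C1)–(C4), in every dimension,*

$$m_2(x,\theta_x)\le2r^2\rho\,p^2,\qquad \rho\le4r^3\exp\{\varepsilon r(r+4-r_*)_+\}.\tag{3}$$

*If $\kappa>0$, then also $\rho\le1/\kappa$.*

Take $r=\sqrt{2\log(1/p)}$. Then $m_2(x,\theta_x)/p^2$ is bounded by a polynomial in $\log(1/p)$ whenever $\varepsilon=0$ or $r\le r_*-4$.

For a quadratic with $\lambda_1>0$ and $x>EL$, the parameter $\theta_x$ solves $\psi'(\theta_x)=x$, and the estimator is that of Glasserman et al. (2000). Their optimality theorem is therefore contained in the case $\varepsilon=0$. That case also allows arbitrary dependence on the other $m-1$ coordinates, subject to (C1). The case $r\le r_*-4$ requires no quadratic structure.

## 3. An Estimator That Uses Only Revaluations

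For general $L$ we know neither $\psi$ nor how to sample the twisted distribution directly. We apply annealed importance sampling (Neal 2001) to the capped twist, with preconditioned Crank–Nicolson moves (Cotter et al. 2013). Papaioannou et al. (2016) use a similar combination in reliability analysis. Our contribution is the guarantee.

**Annealed Capped Twisting Algorithm**

Goal: Estimate $P\{L>x\}$.

Given: $x$, the constants in (C1)–(C3), and $0<\theta<1/\Gamma_+$.

1. Set the parameters:
   - $\alpha=1-\theta\Gamma_+$, $\ K=1+\theta(g\sigma+\Gamma r)$, $\ q=15\bigl(k+\log(K/\alpha)\bigr)$.
   - $n=\lceil6rK\rceil$, $\ \beta=(r/(9Kq))^2$, $\ N=\lceil2eq/(\alpha\beta)\rceil$.
   - $F(z)=\theta(x-L(z))_+$ and $w_j=e^{-jF/n}$.
2. Draw $X_0\sim N(0,I_m)$.
3. For $j=1,\dots,n$, obtain $X_j$ from $X_{j-1}$ by $N$ moves. From state $z$:
   - With probability $1/2$, stay at $z$.
   - Otherwise draw $\xi\sim N(0,I_m)$, propose $\tilde z=(1-\beta)z+\sqrt{1-(1-\beta)^2}\,\xi$, and accept with probability $\min\{1,w_j(\tilde z)/w_j(z)\}$.
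4. Return $Y=I(L(X_n)>x)\prod_{j=0}^{n-1}w_1(X_j)$.

**Theorem 2.** *Under (C1)–(C3), $EY=p$. The following hold with an absolute constant $C$.*

*(a) If $\kappa>0$, take $1/\theta=\Gamma_++\kappa\sigma/(2r+6)$. Then $EY^2\le8p^2/\kappa$, and the number of revaluations is at most*

$$Cg^3\kappa^{-4}r^2\bigl(r^2+\log(g/\kappa)\bigr)^3.$$

*(b) Take $\theta$ as in (a) if $\kappa\ge1/2$, and $\theta=(1-1/k)/\Gamma_+$ otherwise. Then $EY^2\le16\rho\,p^2$, and the number of revaluations is at most*

$$Cg^3\omega^3r^4\bigl(r^2+\log(g\omega)\bigr)^3.$$

For bounded $g$ and $1/\kappa$, and $r^2$ of order $\log(1/p)$, part (a) gives bounded relative error with $O(\log^4(1/p))$ revaluations. Each move also takes $O(m)$ arithmetic operations.

As an example, let $L=\sum_{i=1}^mf(\Delta S_i)$, where $f$ is a fixed nonconstant function with bounded second derivative. Let $\Delta S\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[s_0,s_1]$ with $s_0>0$. Then $\Gamma=O(1)$ and $E|\nabla L|^2=O(m)$. Writing $\Delta S$ as $\sqrt{s_0}\,\xi$ plus an independent normal vector, and conditioning on the latter, gives $\operatorname{Var}L\ge cm$.

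Part (a) thus applies with bounded $g$ and $1/\kappa$ down to $p=e^{-c'm}$. When $f=\sin^3$, all deltas and gammas vanish at the origin, so delta-gamma twisting reduces to ordinary Monte Carlo.

## 4. Sharpness of the Threshold

Fix $\Gamma_+$, $\Gamma_-$, $\varepsilon$, a ratio $\tau>0$, and $g\ge2\max(1,\tau)$. For each $r$ set $\sigma=\Gamma r/\tau$, so that $r/r_*=\tau$.

Consider randomized adaptive algorithms that are given these constants, $m$ and $x$, and can evaluate $L$ at points of their choice. On every problem satisfying (C1)–(C4), the output must lie in $[p/2,2p]$ with probability at least $3/4$. Let $\mathcal N(r)$ be one plus the infimum, over such algorithms, of the worst-case expected number of evaluations.

**Theorem 3.** *In this setting, let $\eta=(1-1/\tau)_+$ and $\chi=\eta\min\{\varepsilon,\omega\eta\}$. Then*

$$\frac{\chi}{8000}\le\liminf_{r\to\infty}\frac{\log\mathcal N(r)}{r^2}\le\limsup_{r\to\infty}\frac{\log\mathcal N(r)}{r^2}\le\chi.$$

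*The lower bound holds even if $m\le r^2$ and each evaluation also returns all derivatives that exist at that point.*

If an unbiased estimator has second moment at most $Vp^2$, the average of $\lceil16V\rceil$ copies has the required accuracy. Hence the product of cost and relative second moment can be $e^{o(r^2)}$ throughout the class **if and only if $\varepsilon=0$ or $\tau\le1$**.

The lower bound hides a perturbation in a random direction, a device used for sampling problems by He and Zhang (2025) and Zhou and Suzuki (2026), among others. All the losses in our construction have the same delta-gamma approximation. The radius $r_*$ has a deterministic analogue in Polyak's (2001) convexity principle, where a ratio of first to second derivatives limits the size of a ball with convex image.

## 5. Summary

For losses with bounded second derivatives in normal risk factors, the ratio $r_*$ determines how far into the tail asymptotically optimal estimation can be guaranteed uniformly in the dimension. Quadratics with a positive eigenvalue escape this limit because their largest curvature is attained everywhere in one direction.

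The results do not cover unbounded second derivatives or heavy-tailed risk factors, and $g$ may grow with $m$ for highly oscillatory losses. The algorithm's constants were chosen for the proof and have not been tuned or tested numerically. The exact exponent in Theorem 3 remains open.

## Appendix A. Proofs

We use four standard facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** If a probability density is $e^{-V}$ with $V-\alpha|z|^2/2$ convex and $\alpha>0$, then $\operatorname{Var}f\le\alpha^{-1}E|\nabla f|^2$ under it (Brascamp and Lieb 1976).

**(F3)** For independent standard normal vectors $\xi,\tilde\xi$, locally Lipschitz $f$ and $s\ge2$, both $\|f(\xi)-f(\tilde\xi)\|_s$ and $\|f(\xi)-Ef(\xi)\|_s$ are at most $\frac\pi2\sqrt s\,\|\nabla f(\xi)\|_s$ (Pisier 1986).

**(F4)** Let $W$ be Brownian motion on $[0,1]$ under $P$, and let $\hat P$ have density $M=f(W_1)$ with $D=\hat E\log M<\infty$. Föllmer's drift $u_s$ is $\nabla_z\log Ef(z+W_{1-s})$ evaluated at $z=W_s$. Under $\hat P$, the process $B_t=W_t-\int_0^tu_s\,ds$ is Brownian motion, and

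$$\log M=\int_0^1u\cdot dB+\frac12\int_0^1|u|^2ds,\qquad \hat E\int_0^1|u|^2ds=2D.$$

Also, for any adapted $v$, the law of $W_1+\int_0^1v\,ds$ has relative entropy at most $\frac12E\int_0^1|v|^2ds$ with respect to $N(0,I)$. See Lehec (2013).

Dividing $L$ and $x$ by $\Gamma_+$ leaves $r_*$, $\omega$, $g$, $\varepsilon$ and $\rho$ unchanged, so we may set $\Gamma_+=1$ when convenient.

### Proof of Lemma 1

*Step 1: Log-concavity.* The function

$$-|z|^2/2-\theta(y-L(z))_+=\min\{-|z|^2/2,\ \theta L(z)-|z|^2/2-\theta y\}$$

is jointly concave in $(z,y)$, so (F1) applies. The right derivative of $S_\theta$ is

$$-\theta E[e^{-\theta(y-L)}I(L\le y)]=-\theta\bigl(S_\theta(y)-P\{L>y\}\bigr).$$

This gives (1), and in particular $h_\theta\le\theta$.

*Step 2: An entropy bound.* For $0<t<1/\Gamma_+$, put $D(t)=t\psi'(t)-\psi(t)$. We claim that

$$\frac{t^2\sigma^2}{2(1+t\Gamma_-)}\le\psi(t)-tEL\le(1+t\Gamma_-)D(t).\tag{A1}$$

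For convex $L$, these bounds follow from the convexity of $\psi(t)/t$ studied by Chen (2023), whose stochastic control approach we follow. By (C1),

$$L(z+a)\ge L(z)+\nabla L(z)\cdot a-\Gamma_-|a|^2/2.\tag{A2}$$

Let $v_s=E[\nabla L(W_1)\mid\mathcal F_s]$. By the Clark–Ocone formula,

$$E\Bigl[\nabla L(W_1)\cdot\int_0^1v\,ds\Bigr]=E\int_0^1|v|^2ds=\operatorname{Var}L.$$

Apply the Gibbs variational inequality to the law of $W_1+c\int v$. With (F4), (A2) and $|\int v|^2\le\int|v|^2$, it gives

$$\psi(t)\ge tEL+\bigl(tc-(1+t\Gamma_-)c^2/2\bigr)\operatorname{Var}L.$$

The choice $c=t/(1+t\Gamma_-)$ proves the first inequality.

For the second, apply (F4) to $M=e^{tL(W_1)-\psi(t)}$, whose relative entropy is $D(t)$. Differentiation under the integral is valid because $t\Gamma_+<1$, and it gives $u_s=t\hat E[\nabla L(W_1)\mid\mathcal F_s]$. Hence $\hat E[\nabla L(W_1)\cdot\int u]=2D(t)/t$. Taking $z=W_1$ and $a=-\int u$ in (A2),

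$$EL=\hat EL(B_1)\ge\psi'(t)-2D(t)/t-\Gamma_-D(t).$$

This rearranges to the second inequality.

*Step 3: The hazard rate.* Put $h=h_\theta(y)$ and $t=(v+2)/(\sigma-\Gamma_-(v+2))$. If $h\le t$, then the first inequality in (2) holds. Otherwise $t<h\le\theta$, and (A1) gives $D(t)\ge(v+2)^2/2$.

Let $X=L+\mathcal E/\theta$, $H=-\log S_\theta$ and $T=H(X)$. Since $X$ has a continuous distribution, $T$ is standard exponential. Let $\tilde P$ have density $e^{tX}/Ee^{tX}$. By independence of $L$ and $\mathcal E$, its relative entropy is at least $D(t)$. By Markov's inequality its density is at most $1/S_\theta(X)=e^T$. Thus $D(t)\le\tilde ET$.

Above $H(y)$, the inverse of $H$ has slope at most $1/h$. On that range the $\tilde P$-density of $T$ is therefore $e^{-(1-t/h)s}$ times a nonincreasing function of $s$. It follows that

$$\frac{(v+2)^2}{2}\le\tilde ET\le H(y)+\frac1{1-t/h}\le\frac{v^2}{2}+\frac1{1-t/h}.$$

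So $h\le t(2v+2)/(2v+1)$. For $v\ge1$ we have $(v+2)(2v+2)/(2v+1)\le v+3$, which gives the first inequality in (2). The second uses $\sigma-\Gamma_-r_*=\Gamma_+r_*$. □

### Proof of Theorem 1

Set $\Gamma_+=1$, $X=L+\mathcal E$ and $H=-\log S$. Note that $S(x)\ge p\ge e^{-k}$. If $\kappa>0$, Lemma 1 with $v=r$ gives $\rho\le1/\kappa$.

*Step 1: The second moment.* Convexity of $H$ gives $h(x)(L-x)\le H(X)-H(x)$. With $t=(1-1/k)h(x)\in[0,1)$,

$$e^{\psi(t)-tx}\le kS(x)^{1-1/k}\le ekS(x).$$

Therefore $m_2(x,\theta_x)\le e^{\psi(\theta_x)-\theta_xx}p\le ek\rho p^2\le2r^2\rho p^2$.

*Step 2: The curved direction.* Suppose $c=1-\varepsilon>0$. We show that for all $y$ and all $s\ge0$,

$$P\{L>y+cs\}\ge\frac{e^{-s}}{\sqrt{\pi(s+2)}}\,P\{L>y\}.\tag{A3}$$

Condition on the component of $Z$ orthogonal to $u$. Then $L=f(\xi)$, with $\xi$ standard normal and $f(t)-ct^2/2$ convex. If $\{f\le y\}=[\mu-a,\mu+a]$ with $a>0$, convexity gives

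$$f(t)\ge y+c\bigl((t-\mu)^2-a^2\bigr)/2\qquad\text{for }|t-\mu|\ge a.$$

If that set is empty or a single point, the same holds with $a=0$ and $\mu$ the minimizer of $f$.

Given $|\xi-\mu|>a$, the variable $((\xi-\mu)^2-a^2)/2$ has density proportional to

$$t^{-1/2}e^{-t}\cdot\Bigl(\frac{t}{t+a^2/2}\Bigr)^{1/2}\cosh\bigl(\mu\sqrt{2t+a^2}\bigr).$$

The factor after the dot is nondecreasing, so this variable stochastically dominates $\xi^2/2$. The normal tail bound $1-\Phi(z)\ge\phi(z)/\sqrt{z^2+4}$ for $z\ge0$ now gives (A3).

*Step 3: The bound on $\rho$.* Suppose $r_*\ge5$, and let $v=\min(r,r_*-4)$. By Lemma 1,

$$S(y)\le(r+4)P\{L>y\}\qquad\text{whenever }S(y)\ge e^{-v^2/2}.$$

If this applies at $x$, we are done. Otherwise choose $y_0<x$ with $S(y_0)=e^{-v^2/2}$. When $r_*<5$, take instead $v=0$ and $y_0=-\infty$. In both cases

$$\Delta:=(r^2-v^2)/2\le\min\{k,\ r(r+4-r_*)_+\}.$$

For $0\le s\le x-y_0$,

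$$\frac{e^{-s}P\{L>x-s\}}{p}\le\sqrt{\pi(\Delta+2)}\;e^{\varepsilon\Delta}\,e^{-(s-(1-\varepsilon)\Delta)_+}.$$

For $s<(1-\varepsilon)\Delta$ this follows from (A3). For the remaining $s$ it follows from $P\{L>x-s\}\le e^{-v^2/2}\le e^\Delta p$. Substitute these bounds in

$$S(x)=e^{-(x-y_0)}S(y_0)+\int_0^{x-y_0}e^{-s}P\{L>x-s\}\,ds,$$

where the first term is absent if $y_0=-\infty$. Since $r\ge2$,

$$\rho\le(r+5+\Delta)\sqrt{\pi(\Delta+2)}\,e^{\varepsilon\Delta}\le4r^3e^{\varepsilon\Delta}.\qquad\square$$

### Proof of Theorem 2

Let $c_j=Ew_j(Z)$, and let $\nu_j$ have density $w_j/c_j$ with respect to $N(0,I_m)$. The $c_j$ are nonincreasing, with $c_0=1$, $c_n=S_\theta(x)$ and $c_j\ge p$. One move at stage $j$ is a lazy Metropolis kernel $M_j$. It is reversible for $\nu_j$ and has spectrum in $[0,1]$.

Since $|\nabla L|$ is $\Gamma$-Lipschitz, (F3) gives

$$\theta\|\nabla L\|_s\le\theta(g\sigma+2\Gamma\sqrt s)\le2K\sqrt s/r\qquad(s\ge k).\tag{A4}$$

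We compare $M_j$ with an ideal Gibbs sampler. Step 1 is a form of the known contraction of that sampler (Chen et al. 2022), and Step 2 is a weak Poincaré comparison in the manner of Andrieu et al. (2022). Gopi et al. (2022) also use Gaussian concentration to obtain evaluation counts free of the dimension.

*Step 1: The Gibbs sampler.* Fix $1\le j\le n$ and drop it from the notation. For independent standard normal vectors $U,\xi,\tilde\xi$, put

$$Z=\sqrt{1-\beta}\,U+\sqrt\beta\,\xi,\qquad \tilde Z=\sqrt{1-\beta}\,U+\sqrt\beta\,\tilde\xi,\qquad \bar w=E[w(Z)\mid U].$$

Under the measure with density $w(Z)/c$, the vector $Z$ has law $\nu$, and $U$ given $Z$ is $N(\sqrt{1-\beta}\,Z,\beta I)$. The variances in this step refer to that measure.

For bounded $\varphi$, let $\bar\varphi(z)$ be the conditional mean of $\varphi(U)$ given $Z=z$. Differentiating the normal density and using Cauchy–Schwarz,

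$$|\nabla\bar\varphi(z)|^2\le\frac{1-\beta}{\beta}\operatorname{Var}(\varphi(U)\mid Z=z).$$

The potential of $\nu$ is a maximum of two $\alpha$-strongly convex functions. So (F2) yields

$$\alpha\beta\operatorname{Var}\bar\varphi\le(1-\beta)(\operatorname{Var}\varphi-\operatorname{Var}\bar\varphi),$$

and hence $\operatorname{Var}\bar\varphi\le(1-\alpha\beta)\operatorname{Var}\varphi$. Conditioning on $U$ is the adjoint operator and has the same norm on centered functions. Thus the mean conditional variance of $f(Z)$ given $U$ is at least $\alpha\beta\operatorname{Var}_\nu f$. In terms of the original measure,

$$\alpha\beta\operatorname{Var}_\nu f\le\frac1{2c}E\Bigl[(f(Z)-f(\tilde Z))^2\,\frac{w(Z)w(\tilde Z)}{\bar w}\Bigr].\tag{A5}$$

*Step 2: Mixing.* Given $Z$, the vector $\tilde Z$ has the proposal distribution. The Dirichlet form of $M$ is therefore

$$\mathcal D(f)=\langle f,f-Mf\rangle_\nu=\frac1{4c}E\bigl[(f(Z)-f(\tilde Z))^2\min\{w(Z),w(\tilde Z)\}\bigr].$$

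Apply (F3) conditionally on $U$ and use (A4):

$$\|\log w(Z)-\log w(\tilde Z)\|_q\le\theta\|L(Z)-L(\tilde Z)\|_q\le\pi Kq\sqrt\beta/r=\pi/9<1/e.$$

By Jensen's and Markov's inequalities, $P\{w(Z)>e\bar w\}\le e^{-q}$.

Let $0\le f\le1$. Since $w\le1$ and $E[w(\tilde Z)\mid U,Z]=\bar w$, this event and its counterpart for $\tilde Z$ together contribute at most $e^{-q}/c$ to (A5). Outside them, $w(Z)w(\tilde Z)/\bar w\le e\min\{w(Z),w(\tilde Z)\}$. Hence

$$\alpha\beta\operatorname{Var}_\nu f\le2e\,\mathcal D(f)+e^{k-q}.$$

The spectrum of $M$ lies in $[0,1]$, so $\operatorname{Var}_\nu(Mf)\le\operatorname{Var}_\nu f-\mathcal D(f)$. Iterating,

$$\operatorname{Var}_\nu(M^Nf)\le e^{-q}+\frac{e^{k-q}}{\alpha\beta}\le\frac{2e^{k-q}}{\alpha\beta}=:\delta^2.\tag{A6}$$

We have $n\le7rK$, $q\ge30$ and $K^4e^{5k}/\alpha\le e^{q/3}$. These give $n^2\delta^2e^{4k}\le7938\,q^2e^{-2q/3}\le1$, and so $n\delta\le p^2$.

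*Step 3: Moments of $Y$.* Put $A_j=\prod_{i<j}w_1(X_i)$. Induction and invariance give, for $1\le j\le n$,

$$E[A_jf(X_{j-1})]=E[A_jf(X_j)]=c_j\nu_j(f).$$

In particular $EY=p$.

Let $a_j=EA_j^2$. Because $A_j\le1$, the measure $E[A_j^2I(X_{j-1}\in\cdot)]$ has a $\nu_j$-density with values in $[0,1]$ and mean $a_j$. Reversibility and (A6) then give

$$E[A_j^2f(X_j)]\le a_j\nu_j(f)+\delta\qquad(0\le f\le1).$$

Taking $f=w_2$ gives $a_{j+1}\le a_jc_{j+2}/c_j+\delta$, with $a_1=c_2$. The product telescopes, so $a_n\le c_nc_{n+1}/c_1+(n-1)\delta$. Taking $f=I(L>x)$ at stage $n$,

$$EY^2\le pS_\theta(x)/c_1+n\delta.$$

By (C3) and Markov's inequality, $x-EL\le e\|L-EL\|_k$. By (F3) and (A4),

$$EF\le(1+e)\theta\|L-EL\|_k\le(1+e)\pi Kr/2\le n.$$

Jensen's inequality gives $c_1\ge1/e$. Consequently

$$EY^2\le4pS_\theta(x),\tag{A7}$$

and the number of revaluations is at most $1+nN=O(K^3q^3/(\alpha r))$.

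*Step 4: Choice of $\theta$.* For (a), let $d=\kappa\sigma/(r+3)$. Then $1/\theta=\Gamma_++d/2$ and $\Gamma_++d=\sigma/(r+3)-\Gamma_-$. Lemma 1 gives $h_\theta(x)\le1/(\Gamma_++d)$. Hence both $p/S_\theta(x)$ and $\alpha$ are at least $(d/2)/(\Gamma_++d)\ge\kappa/2$. Also $\theta\le2/d$ and $\Gamma r\le\sigma$, so $K=O(gr/\kappa)$. Part (a) follows.

Part (b) follows from (a) when $\kappa\ge1/2$. Otherwise $r_*\le5r$, so $K=O(g\omega r)$, while $\alpha=1/k$. Jensen's inequality gives $S_\theta(x)\le S(x)^{1-1/k}\le eS(x)$, and (A7) completes the proof. □

### Proof of Theorem 3

Set $\Gamma_+=1$ and $b=\Gamma_-$, so that $\omega=1+b$ and $\sigma=\omega r_*$. Throughout, $r$ is large, and implied constants depend only on the fixed parameters.

**Upper bound.** By Theorem 2(b) and averaging, it suffices to show that $\log\rho\le\chi r^2+o(r^2)$ uniformly over the class. Theorem 1 gives $\log\rho\le\varepsilon\eta r^2+O(r)$. It remains to prove, for $\tau>1$, that

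$$\log\rho\le\tfrac12\omega(r-r_*)^2+O(r\log r).\tag{A8}$$

We may assume $EL=0$ and $\rho>r$. By (F2), $\operatorname{Var}L\le g^2\sigma^2$.

*Step 1: A reference level.* Let $y_0=\sup\{y:h(y)\le1-1/r\}$, and write $S(y_0)=e^{-v^2/2}$. Lemma 1 gives $y_0\le x$, $\ r_*-4\le v\le r$, and

$$P\{L\ge y_0\}\ge S(y_0)/r,\qquad S(x)\le S(y_0)e^{-(1-1/r)(x-y_0)}.\tag{A9}$$

Define $y(t)$ by $S(y(t))=e^{-t^2/2}$. Chebyshev's inequality gives $y(1)\ge-2g\sigma$. Almost everywhere, $y'(t)=t/h(y(t))\ge t$. For $1\le t\le r_*-4$, (2) also gives $y'(t)\ge t\sigma/(t+3)-bt$. Integrating,

$$y_0\ge\tfrac12\omega r_*^2+\tfrac12v^2-O(r\log r).\tag{A10}$$

Put $R=v+3$ and $s=\sqrt{2\log(1/p)}-2\le r$. If $s\le R$, then $\rho\le S(y_0)/p\le e^{O(r)}$. So assume $\lambda=s/R>1$, and note that $\lambda=O(1)$.

*Step 2: Extrapolation.* Apply (F4) to $P$ conditioned on $L(W_1)\ge y_0$. By (A9), this event has probability $e^{-w^2/2}$ with $0<w\le v+1$. By Chebyshev's inequality, with $\hat P$-probability at least $1/2$ we have both

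$$\Bigl|\int u\cdot dB\Bigr|\le2w\qquad\text{and}\qquad L(B_1)\le2g\sigma.$$

On this event, (F4) gives $\int|u|^2\le w^2+4w<R^2$. Convexity of $L+b|z|^2/2$ along the line through $B_1$ and $W_1$ then gives

$$L\Bigl(B_1+\lambda\int u\Bigr)\ge y_1:=y_0+(\lambda-1)\bigl(y_0-2g\sigma-\tfrac12b\lambda R^2\bigr).$$

Stop the drift when $\int|u|^2$ reaches $R^2$, which changes nothing on this event. By Girsanov's theorem, $B+\lambda\int u$ is Brownian motion after a change of measure whose density on the event is at least $e^{-2s-s^2/2}$. Thus

$$P\{L\ge y_1\}\ge\tfrac12e^{-2s-s^2/2}>p,$$

so $x\ge y_1$. Substituting this and (A10) in (A9),

$$\log\rho\le\tfrac12\omega(\lambda-1)(\lambda R^2-r_*^2)+O(r\log r).$$

Finally,

$$(\lambda-1)(\lambda R^2-r_*^2)=s^2+r_*^2-(s^2/\lambda+\lambda r_*^2)\le(s-r_*)^2.$$

Since $r_*-1\le s\le r$, this proves (A8).

**Lower bound.** Assume $\chi>0$, and put

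$$\delta=\tfrac12\min\{\varepsilon,\omega\eta\},\qquad c=1-\delta,\qquad d=\lfloor\delta\eta r^2/500\rfloor.$$

*Step 1: The losses.* Write $z=(t,y)\in\mathbb R\times\mathbb R^d$, $T=|y|^2/2$ and $\ell(t)=\sigma t-bt^2/2$. For unit vectors $u\in\mathbb R^d$, define

$$L_0=\ell(t)+cT,\qquad L_u=L_0+\tfrac\delta2\bigl(u\cdot y-|y|/2-1\bigr)_+^2.$$

Where $\varphi=u\cdot y-|y|/2-1$ is positive, $|\nabla\varphi|^2\le3/4$ and $-I/4\preceq\varphi\nabla^2\varphi\preceq0$. Each loss is therefore continuously differentiable, with $y$-Hessian between $(1-5\delta/4)I$ and $I$ off the surface $\varphi=0$. This gives (C1) and (C4).

Condition (C2) also holds. By independence the variance is at least $\operatorname{Var}\ell\ge\sigma^2$, and

$$E|\nabla L|^2\le\sigma^2+b^2+d\le3\omega^2r^2\le g^2\sigma^2.$$

Let $a=\sigma/(\omega-\delta)$. Then $\ell'(a)=ca$ and $r_*\le a\le(1-\eta/2)r$. Set $T_1=\eta r^2/4$ and $x=\ell(a)+cT_1$, and let $p_0\le p_u$ be the two loss probabilities.

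The function $\ell$ increases on $[a,a+1]$. Requiring $a<t<a+1$ and $y_1^2/2\ge T_1$ therefore gives

$$p_0\ge e^{-a^2/2-T_1-O(r)}\ge e^{-r^2/2},$$

because $a^2/2+T_1\le(1-\eta/4)r^2/2$. So (C3) holds.

*Step 2: The probabilities differ.* Given $L_0>x$, the density of $T$ is proportional to $s^{d/2-1}J(s)$, where $J(s)=e^{-s}P\{\ell(\xi)>x-cs\}$ and $\xi$ is standard normal. For $T_1\le s\le T_1+1$,

$$J(s)\ge e^{-a^2/2-T_1-O(r)}.$$

For $s\le T_1/2$, concavity of $\ell$ shows that $\ell(\xi)>x-cs$ requires $\xi>a+(T_1-s)/a$. Hence

$$J(s)\le e^{-a^2/2-T_1-\eta^2r^2/128}.$$

Since $s^{d/2-1}$ is nondecreasing, $P\{T>T_1/2\mid L_0>x\}\ge1/2$.

The event $u\cdot y\ge3|y|/4$ is independent of $(t,T)$. It has probability at least $4^{-d}$, because at most $(1+2\sqrt2)^d$ such caps cover the sphere. On this event, if $|y|\ge20$, then

$$L_u\ge\ell(t)+c(1+\delta/25)T.$$

The density of $(1+\delta/25)T$ at $s$ is $(1+\delta/25)^{-d/2}e^{\delta s/(25+\delta)}$ times that of $T$. Integrating over $s>T_1/2$,

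$$p_u/p_0\ge\tfrac12\exp\{\delta T_1/52-2d\}\ge\tfrac12\exp\bigl\{\delta\eta r^2\bigl(\tfrac1{208}-\tfrac1{250}\bigr)\bigr\}>4.$$

*Step 3: The losses are hard to distinguish.* Draw $u$ uniformly from the sphere, and run an algorithm on $L_0$ and $L_u$ with the same random numbers. Both answers are correct with probability at least $1/2$, and they must then differ.

The runs coincide unless the run on $L_0$ queries a point with $u\cdot y>|y|/2$, since the two losses agree near every other point. That run is independent of $u$. By the standard bound on spherical caps, each of its queries has this property with probability at most $e^{-d/8}$. Its expected number of queries is therefore at least $e^{d/8}/2$. As $d=\lfloor\chi r^2/1000\rfloor$, the lower bound follows. □
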